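# Surrogate duality for robust optimization without semicontinuity of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study robust optimization problems in $\mathbb R^n$ whose constraints are convex in the decision variable. Suzuki, Kuroiwa and Lee showed that a closed cone constraint qualification characterizes strong surrogate duality for all upper semicontinuous quasiconvex objectives. We prove that the same qualification gives strong duality for arbitrary quasiconvex objectives, with two provisos. Two surrogate constraints are used, and the objective is translated by any vector outside a set of $\sigma$-finite $(n-1)$-dimensional Hausdorff measure. For upper semicontinuous objectives the exceptional set is empty and the second constraint is redundant. Neither proviso can be dropped in general, and for $n\ge3$ the dimension $n-1$ is optimal. We also characterize the systems for which one surrogate constraint leaves no duality gap for almost every translate of every quasiconvex objective.

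*Keywords:* robust optimization, quasiconvex programming, surrogate duality, constraint qualification

## 1. Introduction

In robust optimization, a decision must satisfy the constraints for every value of an uncertain parameter. A central question of its duality theory is whether one scenario and one multiplier for each constraint can certify the optimal value. For convex objectives and Lagrange duality, this was studied by Beck and Ben-Tal [1], characterized by Jeyakumar and Li [8], and treated in a general perturbational setting in [4].

For quasiconvex objectives, the natural tool is surrogate duality, which replaces the constraints by a nonnegative combination of them ([6, 7, 9, 12]). Luenberger [9] proved strong surrogate duality under the Slater condition, and Suzuki and Kuroiwa [13] found a necessary and sufficient constraint qualification. Suzuki, Kuroiwa and Lee [14, Theorem 4] obtained the robust version: strong surrogate duality holds for all upper semicontinuous (usc) quasiconvex objectives if and only if a certain cone is closed and convex.

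These theorems assume upper semicontinuity of the objective, at least along lines, and this excludes natural problems. A worst-case objective $\sup_u f(x,u)$ over a noncompact set need not be usc, even if $f$ is continuous. Ratios of affine functions are discontinuous where numerator and denominator both vanish. Arbitrary quasiconvex functions can be treated by lexicographic separation, as in Martínez-Legaz [10], but this uses up to $n$ linear functionals. In a robust problem these need not come from the constraints, and no finite number of surrogate constraints may suffice (Example 2).

We show that this difficulty is confined to a small set. Under the constraint qualification of [14], let $f$ be any quasiconvex function on $\mathbb R^n$. Then strong duality with **two** surrogate constraints holds for $f(\cdot+a)$ whenever $a$ lies outside a set of $\sigma$-finite $(n-1)$-dimensional measure. The number two does not depend on the dimension or on the constraints, and the statement contains [14, Theorem 4] as its usc case. For other objectives it makes no claim about a prescribed translate, and our examples show that it cannot.

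Duals with several surrogate constraints go back to Greenberg and Pierskalla [7] and Glover [6]; see Müller et al. [11] for a recent account. Separating a second time inside the first separating hyperplane is the idea of lexicographic separation. What is new here, to our knowledge, is that this process ends after two steps for almost every translate. The proof rests on a theorem of Ewald, Larman and Rogers [5] about line segments on convex surfaces.

Section 2 collects notation and known results. Section 3 proves the main theorem and shows that it is sharp. Section 4 treats zero duality gap with one surrogate constraint. Section 5 gives two consequences that do not assume the closed cone condition.

## 2. Preliminaries

For $A\subset\mathbb R^n$, we write $\operatorname{cl}A$, $\operatorname{int}A$, $\operatorname{bd}A$, $\operatorname{co}A$, $\operatorname{cone}A$ and $\operatorname{aff}A$ for its closure, interior, boundary, convex hull, conical hull and affine hull. Its support function is $\delta_A^*(c)=\sup_{x\in A}\langle c,x\rangle$. A closed half-space is a nonempty set $\{x\mid\langle c,x\rangle\le\alpha\}$; we allow $c=0$. The lineality space of a nonempty closed convex set $B$ is the largest subspace $W$ with $B+W=B$.

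Let $f:\mathbb R^n\to\overline{\mathbb R}=[-\infty,\infty]$. We denote its epigraph by $\operatorname{epi}f$ and its Fenchel conjugate by $f^*$. We put $L(f,<,r)=\{x\mid f(x)<r\}$ for $r\in\overline{\mathbb R}$, and $f$ is quasiconvex if all these sets are convex. The translate of $f$ by $a\in\mathbb R^n$ is
$$f_a(x)=f(x+a).$$

A subset of $\mathbb R^n$ is called **thin** if it is a countable union of sets of finite $(n-1)$-dimensional Hausdorff outer measure. A thin set has Lebesgue measure zero and Hausdorff dimension at most $n-1$.

Our standing assumptions are those of [14]. For $i=1,\dots,m$, the set $\mathcal V_i\subset\mathbb R^q$ is nonempty, and $g_i:\mathbb R^n\times\mathbb R^q\to\mathbb R$ is continuous and convex in its first argument. The robust feasible set
$$F=\{x\mid g_i(x,v_i)\le0\ \text{ for all } v_i\in\mathcal V_i,\ i=1,\dots,m\}$$
is nonempty. Let $T=\big(\prod_i\mathcal V_i\big)\times\mathbb R^m_+$. For $t=(v,\lambda)\in T$, put
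$$g_t=\sum_{i=1}^m\lambda_ig_i(\cdot,v_i),\qquad F_t=\{x\mid g_t(x)\le0\}\supset F,$$
and define
$$K=\bigcup_{t\in T}\operatorname{cl}\operatorname{cone}\operatorname{epi}g_t^*.$$

**Theorem 1.** ([14, Theorems 3 and 4 and their proofs]) *We have*
$$K=\bigcup_{t\in T}\operatorname{epi}\delta^*_{F_t},\qquad \operatorname{cl}\operatorname{co}K=\operatorname{epi}\delta_F^*.$$
*Moreover, $K$ is closed and convex if and only if, for every usc quasiconvex $f$ with $\inf_Ff<\infty$, there is $t\in T$ with $\inf_Ff=\inf_{F_t}f$. It is enough to require this for linear $f$.*

By the two formulas, $K$ is closed and convex exactly when $K=\operatorname{epi}\delta_F^*$, that is, when
$$\text{every closed half-space containing } F \text{ contains some } F_t. \tag{1}$$

**Theorem 2.** ([5, Theorem 1]) *Let $P\subset\mathbb R^d$, $d\ge2$, be compact and convex with nonempty interior. The set of unit vectors parallel to a line segment in $\operatorname{bd}P$ has $\sigma$-finite $(d-2)$-dimensional Hausdorff measure.*

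The next result is the case of a linear objective in Borwein's reduction theorem. We need it only in Section 5.

**Theorem 3.** ([2]) *Suppose that each $\mathcal V_i$ is compact, and that some $x_0$ satisfies $g_i(x_0,v_i)<0$ for all $i$ and all $v_i\in\mathcal V_i$. Then every closed half-space containing $F$ contains the solution set of finitely many of the inequalities $g_i(x,v_i)\le0$, $v_i\in\mathcal V_i$.*

## 3. Surrogate duality for arbitrary quasiconvex objectives

We begin with two geometric results. A hyperplane supports a set if it meets the set and has the set on one side. For a closed convex set $B\subset\mathbb R^n$, define
$$\mathcal E(B)=\bigcup\{\operatorname{aff}(B\cap H)\mid H\text{ is a hyperplane supporting }B\}.$$
This set contains $\operatorname{bd}B$, together with every line that extends a segment of $\operatorname{bd}B$.

**Lemma 1.** *The set $\mathcal E(B)$ is thin.*

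PROOF. If $\operatorname{int}B=\emptyset$, then $\mathcal E(B)$ lies in a hyperplane. Otherwise, put $B_N=\{x\in B\mid\|x\|\le N\}$ and
$$P_N=\operatorname{co}\big(\{0\}\cup(B_N\times\{1\})\big)\subset\mathbb R^{n+1}.$$
For all large integers $N$, the set $P_N$ is compact and convex with nonempty interior. Let $S_N$ be the set of unit vectors parallel to a segment in $\operatorname{bd}P_N$. By Theorem 2, $S_N$ has $\sigma$-finite $(n-1)$-dimensional measure.

Let $a\in\mathcal E(B)$. Then $a$ is an affine combination of points $y_1,\dots,y_k\in B\cap H$, where $H=\{x\mid\langle c,x\rangle=\alpha\}$ supports $B$. Choose a large $N$ with $y_1,\dots,y_k\in B_N$. The hyperplane $\{(x,s)\mid\langle c,x\rangle=\alpha s\}$ supports $P_N$ and contains the polytope
$$Q=\operatorname{co}\{0,(y_1,1),\dots,(y_k,1)\}\subset P_N.$$
Hence $Q\subset\operatorname{bd}P_N$. The vector $(a,1)$ belongs to the linear space $\operatorname{aff}Q$. So $Q$ contains a segment parallel to $(a,1)$ through any of its relative interior points, and $(a,1)/\|(a,1)\|\in S_N$.

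Thus $\mathcal E(B)$ is contained in the image of $\bigcup_NS_N\cap\{(u,s)\mid s>0\}$ under the map $(u,s)\mapsto u/s$. This map is locally Lipschitz, so the image is thin. ∎

**Theorem 4.** *Let $F\subset\mathbb R^n$ be any nonempty convex set, and let $f:\mathbb R^n\to\overline{\mathbb R}$ be quasiconvex. There is a thin set $E$, depending only on $f$ and $F$, with the following property. For every $a\notin E$, there are closed half-spaces $H_1,H_2\supset F$ such that, with $\mu=\inf_Ff_a$,*
$$H_1\cap\operatorname{int}L(f_a,<,\mu)=\emptyset,\qquad H_1\cap H_2\cap L(f_a,<,\mu)=\emptyset. \tag{2}$$
*If $f$ is usc, one can take $E=\emptyset$ and $H_2=H_1$.*

PROOF. *Step 1: the exceptional set.* For $r\in\overline{\mathbb R}$, put
$$L_r=L(f,<,r),\qquad B_r=\operatorname{cl}(L_r-F).$$
When $L_r\ne\emptyset$, let $W_r$ be the lineality space of $B_r$. The closed convex sets $B_r$ increase with $r$, and hence so do the spaces $W_r$.

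Put $d(r)=\dim W_r$, with $d(r)=-1$ if $L_r=\emptyset$. The function $d$ is nondecreasing, bounded and integer-valued, so its set $D$ of discontinuities in $\mathbb R$ is finite. Define
$$R=\mathbb Q\cup D\cup\{+\infty\},\qquad E=\bigcup_{r\in R}\mathcal E(B_r).$$
By Lemma 1, $E$ is thin.

*Step 2: the first half-space.* Let $a\in\mathbb R^n$ be arbitrary, and let $\mu=\inf_Ff_a$. Note that $L(f_a,<,\mu)=L_\mu-a$. If $L_\mu=\emptyset$, take $H_1=H_2=\mathbb R^n$.

Otherwise, $L_\mu-F$ is a nonempty convex set that does not contain $a$. So there is $c\neq0$ such that
$$\langle c,z\rangle\ge\langle c,a\rangle\qquad\text{for all }z\in B_\mu. \tag{3}$$
It follows that $\alpha=\delta_F^*(c)$ is finite and that $\langle c,y-a\rangle\ge\alpha$ for all $y\in L_\mu$. Put
$$H_1=\{x\mid\langle c,x\rangle\le\alpha\},\qquad A=\{y\in L_\mu\mid\langle c,y-a\rangle=\alpha\}.$$
Then $H_1\supset F$, the first relation in (2) holds, and
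$$H_1\cap L(f_a,<,\mu)=A-a.$$
If $A=\emptyset$, take $H_2=H_1$. This is always the case when $f$ is usc, because $L_\mu$ is then open. From now on, assume that $A\ne\emptyset$.

*Step 3: if $a\in\operatorname{cl}(A-F)$, then $a\in E$.* We first choose $r\in R$, $r\le\mu$, such that $A_r=A\cap L_r$ satisfies
$$\operatorname{aff}A_r=\operatorname{aff}A,\qquad W_r=W_\mu. \tag{4}$$
If $\mu\in R$, take $r=\mu$. Otherwise, $\mu$ is a real number at which $d$ is continuous, so $W_r=W_\mu$ for $r$ close to $\mu$. Also, $\operatorname{aff}A$ is spanned by finitely many points of $A$, and $f<\mu$ at each of them. Hence every rational $r<\mu$ sufficiently close to $\mu$ satisfies (4).

Write $W=W_\mu$, and let $\pi$ be the orthogonal projection onto $W^\perp$. Then $\pi B_\mu\subset B_\mu$, and $c\in W^\perp$ by (3). Choose $y_k\in A$ and $x_k\in F$ with $y_k-x_k\to a$. The definition of $A$ gives $\langle c,x_k\rangle\to\alpha$.

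We claim that $(\pi x_k)$ is bounded. If not, then along a subsequence $\rho_k=\|\pi x_k\|\to\infty$ and $\pi x_k/\rho_k\to e$, where $e\in W^\perp$ is a unit vector. Since $y_k-x_k$ is bounded, also $\pi y_k/\rho_k\to e$. The points $\pi(y_k-x_1)$ and $\pi(y_1-x_k)$ belong to $B_\mu$. Dividing them by $\rho_k$ and passing to the limit shows that both $e$ and $-e$ are recession directions of $B_\mu$. Thus $e\in W\cap W^\perp$, which is impossible.

We may therefore assume that $\pi x_k\to\bar x$. Then $\langle c,\bar x\rangle=\alpha$ and $\pi y_k\to\pi a+\bar x$. The affine set $\pi(\operatorname{aff}A)$ is closed and contains every $\pi y_k$. By (4),
$$\pi a+\bar x\in\pi(\operatorname{aff}A_r)\subset\operatorname{aff}A_r+W.$$
Consequently,
$$a\in\operatorname{aff}G,\qquad\text{where }G=A_r-\bar x+W. \tag{5}$$

For $y\in A_r$ and $w\in W$, we have
$$y-\pi x_k+w=(y-x_k)+(x_k-\pi x_k)+w\in B_r+W=B_r,$$
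where the last equality uses $W_r=W$. Letting $k\to\infty$ gives $G\subset B_r$. Moreover, $\langle c,y-\bar x+w\rangle=\langle c,a\rangle$. So the nonempty set $G$ lies in the hyperplane
$$H=\{z\mid\langle c,z\rangle=\langle c,a\rangle\}.$$
Since $B_r\subset B_\mu$, inequality (3) shows that $H$ supports $B_r$. By (5),
$$a\in\operatorname{aff}(B_r\cap H)\subset\mathcal E(B_r)\subset E.$$

*Step 4: the second half-space.* Let $a\notin E$. By Step 3, the point $a$ is not in the closed convex set $\operatorname{cl}(A-F)$. Hence there are $c'\in\mathbb R^n$ and $\varepsilon>0$ such that
$$\langle c',y-a\rangle\ge\langle c',x\rangle+\varepsilon\qquad\text{for all }y\in A,\ x\in F.$$
The half-space $H_2=\{x\mid\langle c',x\rangle\le\delta_F^*(c')\}$ contains $F$ and does not meet $A-a$. This gives the second relation in (2). ∎

We now return to the robust problem and prove the main result.

**Theorem 5.** *These three statements are equivalent.*

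*(i) The cone $K$ is closed and convex.*

*(ii) For every quasiconvex $f:\mathbb R^n\to\overline{\mathbb R}$, there is a thin set $E$, empty if $f$ is usc, with the following property. For each $a\notin E$, there are $t_1,t_2\in T$ such that*
$$\inf_{x\in F}f_a(x)=\inf\{f_a(x)\mid g_{t_1}(x)\le0,\ g_{t_2}(x)\le0\}, \tag{6}$$
*and $f_a(x)\ge\inf_Ff_a$ at every point $x\in F_{t_1}$ at which $f_a$ is usc.*

*(iii) For every linear $f$, there is $t\in T$ with $\inf_Ff=\inf_{F_t}f$.*

PROOF. Assume (i), and let $f$ be quasiconvex. Take $E$ from Theorem 4. Let $a\notin E$ and $\mu=\inf_Ff_a$, and let $H_1,H_2$ be as in (2). By (1), there are $t_1,t_2\in T$ with $F_{t_1}\subset H_1$ and $F_{t_2}\subset H_2$.

The second relation in (2) gives $f_a\ge\mu$ on $F_{t_1}\cap F_{t_2}$. This set contains $F$, so (6) holds. If $f_a$ is usc at $x$ and $f_a(x)<\mu$, then $x\in\operatorname{int}L(f_a,<,\mu)$, and the first relation in (2) gives $x\notin F_{t_1}$. Hence (ii) holds.

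Assume (ii), and let $f$ be linear. For any $a\notin E$, the function $f_a$ is continuous and differs from $f$ by a constant. The last assertion of (ii) therefore gives (iii), with $t=t_1$.

Finally, (iii) implies (i) by Theorem 1. ∎

**Remark 1.** If $f$ is usc, then (ii) with $a=0$ gives $\inf_Ff=\inf_{F_{t_1}}f$, which is the conclusion of [14, Theorem 4]. In general, the second constraint serves only to remove points at which upper semicontinuity fails.

**Remark 2.** Condition (i) holds if each $\mathcal V_i$ is compact and convex, each $g_i(x,\cdot)$ is concave, and some $x_0$ satisfies all the constraints strictly; see [8] and [14, Remark 1]. So Theorem 5 covers the standard model of robust convex constraints.

The rest of this section shows that the provisos in (ii) are needed. We first show that one surrogate constraint is not enough for any robust linear system, apart from trivial ones. The excluded cases are those in which $F$ is $\mathbb R^n$, a half-space, a hyperplane, or the region between two parallel hyperplanes.

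**Theorem 6.** *Suppose that each $g_i(\cdot,v_i)$ is affine, and that two linearly independent linear functionals are bounded below on $F$. Then there are a bounded, lower semicontinuous, quasiconvex function $f$ and a nonempty open set $U$ such that*
$$\inf_{F_t}f_a<\inf_Ff_a\qquad\text{for all }a\in U\text{ and all }t\in T.$$

PROOF. After a linear change of variables, we may assume that $x_2$ and $x_2-x_1$ are bounded below on $F$. Define
$$f(y)=\begin{cases}0 & y_1\ge0,\ y_2\le0,\\ y_2/y_1 & 0<y_2<y_1,\\ 1&\text{otherwise}.\end{cases}$$
For $0\le r<1$, the set $\{y\mid f(y)\le r\}$ equals $\{y\mid y_1\ge0,\ y_2\le ry_1\}$. Hence $f$ is lower semicontinuous and quasiconvex. Fix $x^0\in F$, and let
$$U=\Big\{a\ \Big|\ a_2+\inf_{x\in F}x_2>0,\ \ x^0_2+a_2<x^0_1+a_1\Big\}.$$
This set is open and nonempty.

Let $a\in U$ and $\mu=\inf_Ff_a$. Then $\mu\le f(x^0+a)<1$. There are $\varepsilon,M>0$ such that $y_2\ge\varepsilon$ and $y_1-y_2\le M$ on $F+a$. If $y\in F+a$ and $f(y)\le\rho<1$, then $\varepsilon\le y_2\le\rho y_1$ and $(1-\rho)y_1\le M$. So the first two coordinates of a minimizing sequence for $f$ on $F+a$ have a cluster point $(\bar y_1,\bar y_2)$, with $\bar y_2=\mu\bar y_1\ge\varepsilon$. In particular, $\mu>0$. Put $\bar y=(\bar y_1,\bar y_2,0,\dots,0)$.

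Suppose that $\inf_{F_t}f_a=\mu$ for some $t$. The affine function $\ell(y)=g_t(y-a)$ is then positive on $L=L(f,<,\mu)$ and nonpositive on $F+a$. Since $L$ is invariant under changes of $y_3,\dots,y_n$, the function $\ell$ depends only on $y_1$ and $y_2$. Hence $\ell(\bar y)\le0$. On the other hand, $0\in L$ and $2\bar y\in\operatorname{cl}L$, so
$$\ell(\bar y)=\tfrac12\ell(0)+\tfrac12\ell(2\bar y)>0.$$
This is a contradiction. ∎

The exceptional set is needed even without uncertainty.

**Example 1.** Let $m=n\ge3$ and $g_i(x,v_i)=x_i$. Then $F=-\mathbb R^n_+$, and (1) holds. Let $f(x)=0$ if $x\ne0$ and the first nonzero coordinate of $x$ is positive, and let $f(x)=1$ otherwise. This function is quasiconvex, and $\inf_Ff=1$.

The intersection of fewer than $n$ sets $F_t$ contains a line through the origin, and $f$ takes the value $0$ on every such line. Thus $n$ surrogate constraints are needed at $a=0$, although two suffice for almost every $a$.

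With uncertainty, no finite number may suffice, and this can happen on a set of the largest dimension allowed by Theorem 5.

**Example 2.** Let $n\ge3$, $m=1$ and $g_1(x,v)=\langle v,x\rangle-1$, and let $\mathcal V_1$ be the closed unit ball. Then $F$ is the closed unit ball, and (1) holds.

Write points of $\mathbb R^n$ as $(u,s,z)\in\mathbb R^2\times\mathbb R\times\mathbb R^{n-3}$. Let $\varphi$ be a continuous function on the unit circle whose graph has Hausdorff dimension $2$; such a function is obtained from [15] by parametrizing an arc. The set
$$C=\{(u,s,z)\mid\|u\|<1\}\cup\{(u,s,z)\mid\|u\|=1,\ s<\varphi(u)\}$$
is convex. So the function $f$ that equals $0$ on $C$ and $1$ elsewhere is quasiconvex and Borel.

Let $a=(2u,\varphi(u),z)$ with $\|u\|=1$. The ball $F+a$ meets $\operatorname{cl}C$ only at $(u,\varphi(u),z)$, which is not in $C$. Hence $\inf_Ff_a=1$.

Put $x^\varepsilon=(-u,-\varepsilon,0)$, so that $f_a(x^\varepsilon)=0$ for every $\varepsilon>0$. For each $v\in\mathcal V_1$, there are two cases:

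- If $\langle v,x^0\rangle<1$, then $\langle v,x^\varepsilon\rangle<1$ for all small $\varepsilon$.
- Otherwise $v=x^0$, and $\langle v,x^\varepsilon\rangle=1$ for all $\varepsilon$.

Therefore the infimum of $f_a$ over any finite intersection of sets $F_t$ is $0$. These vectors $a$ form a set of Hausdorff dimension $2+(n-3)=n-1$.

Both provisos disappear for strictly convex constraints.

**Proposition 1.** *Suppose that each $g_i(\cdot,v_i)$ is strictly convex and that $K$ is closed and convex. Then for every quasiconvex $f:\mathbb R^n\to\overline{\mathbb R}$, there is $t\in T$ with $\inf_Ff=\inf_{F_t}f$.*

PROOF. Let $L=L(f,<,\inf_Ff)$. If $L=\emptyset$, any $t$ will do. Otherwise, there is $c\ne0$ such that $\alpha=\delta_F^*(c)\le\langle c,y\rangle$ for all $y\in L$. By (1), some $F_t$ lies in $\{x\mid\langle c,x\rangle\le\alpha\}$. The multiplier of $t$ is nonzero, so $g_t$ is strictly convex.

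The set $S=\{x\in F_t\mid\langle c,x\rangle=\alpha\}$ contains $F_t\cap L$. It has at most one point, since the midpoint of two of its points would be interior to $F_t$.

Suppose that $S=\{p\}$. Then no nonzero recession direction $e$ of $F_t$ satisfies $\langle c,e\rangle\ge0$, so $\{x\in F_t\mid\langle c,x\rangle\ge\alpha-1\}$ is compact. Hence the supremum $\alpha$ is attained on the closed set $F$, necessarily at $p$. Thus $p\in F$, and so $p\notin L$. In every case, $F_t\cap L=\emptyset$. ∎

## 4. Zero duality gap with one surrogate constraint

If the dual optimum need not be attained, then one surrogate constraint is enough for almost every translate, under a weaker constraint qualification. The argument is the familiar one behind the almost everywhere continuity of quasiconvex functions [3].

**Theorem 7.** *These three statements are equivalent.*

*(i) $K\supset\{(c,\alpha)\mid\delta_F^*(c)<\alpha\}$.*

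*(ii) For every quasiconvex $f:\mathbb R^n\to\overline{\mathbb R}$, there is a thin set $E$ such that*
$$\inf_Ff_a=\sup_{t\in T}\,\inf_{F_t}f_a\qquad\text{for all }a\notin E.$$

*(iii) For every linear $f$, we have $\inf_Ff=\sup_{t\in T}\inf_{F_t}f$.*

PROOF. Assume (i). With $L_r$ and $B_r$ as in the proof of Theorem 4, put $E=\bigcup_{r\in\mathbb Q}\operatorname{bd}B_r$. This set is thin by Lemma 1. Let $a\notin E$, and let $r<\inf_Ff_a$ be rational. It suffices to find $t$ with $f_a\ge r$ on $F_t$, and we may assume that $L_r\ne\emptyset$.

The point $a$ is not in the convex set $L_r-F$, which contains $\operatorname{int}B_r$. Since $a\notin\operatorname{bd}B_r$, we get $a\notin B_r$. Hence there are $c$ and $\varepsilon>0$ such that
$$\langle c,y-a\rangle\ge\delta_F^*(c)+2\varepsilon\qquad\text{for all }y\in L_r.$$
By (i) and Theorem 1, some $t$ satisfies $\delta_{F_t}^*(c)\le\delta_F^*(c)+\varepsilon$. Then $F_t$ does not meet $L_r-a$, as required. Thus (ii) holds.

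A translate of a linear function differs from it by a constant, so (ii) implies (iii).

Finally, assume (iii), and let $\delta_F^*(c)<\alpha$. Applying (iii) to $-\langle c,\cdot\rangle$ gives $t$ with $\delta^*_{F_t}(c)<\alpha$. Hence $(c,\alpha)\in K$. ∎

**Example 3.** The system $\sqrt v\,|x|-v\le0$, $v\in[0,1]$, from [14, Example 3] has
$$F=\{0\},\qquad K=\{(c,\alpha)\mid\alpha>0\}\cup\{(0,0)\}.$$
It satisfies condition (i) of Theorem 7, although $K$ is not closed. The usc objective used there equals $-1$ for $x<0$ and $0$ for $x\ge0$. Its translates have a duality gap at $a=0$ and nowhere else.

## 5. Duality without the closed cone condition

Theorem 4 also applies when $K$ is not closed and convex. Our first consequence extends the reduction of a semi-infinite program to $n$ constraints ([2]) to almost every translate of an arbitrary quasiconvex objective. No concavity in the uncertain parameter is assumed.

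**Theorem 8.** *Under the assumptions of Theorem 3, let $f:\mathbb R^n\to\overline{\mathbb R}$ be quasiconvex. For every $a$ outside a thin set, there is a set $J$ of at most $n$ pairs $(i,v_i)$, $v_i\in\mathcal V_i$, such that*
$$\inf_Ff_a=\inf\{f_a(x)\mid g_i(x,v_i)\le0\ \text{ for all }(i,v_i)\in J\}.$$

PROOF. Take $E$ from Theorem 4. Let $a\notin E$ and $L=L(f_a,<,\inf_Ff_a)$. Apply Theorem 3 to the half-spaces $H_1$ and $H_2$ in (2). This gives finitely many convex sets $\{x\mid g_i(x,v_i)\le0\}$ whose intersection does not meet $L$.

By Helly's theorem, the family consisting of these sets and $L$ has a subfamily of at most $n+1$ members with empty intersection. This subfamily includes $L$, because all the other sets contain $F\neq\emptyset$. Its remaining members define $J$. ∎

Example 2 satisfies the assumptions of Theorem 8, so the exceptional set is needed here too.

For constraints without uncertainty, we can perturb the right-hand side instead of translating the objective. This gives a counterpart of Luenberger's theorem [9] with no semicontinuity assumption and no constraint qualification.

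**Theorem 9.** *Let $h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be convex, let $h=(h_1,\dots,h_m)$, and let $f:\mathbb R^n\to\overline{\mathbb R}$ be quasiconvex. For every $b$ outside a thin subset of $\mathbb R^m$, there are $\lambda^1,\lambda^2\in\mathbb R^m_+$ such that*
$$\inf\{f(x)\mid h(x)\le b\}=\inf\{f(x)\mid\langle\lambda^j,h(x)-b\rangle\le0,\ j=1,2\}.$$

PROOF. Put $p(u)=\inf\{f(x)\mid h(x)\le u\}$, with $\inf\emptyset=+\infty$. The function $p$ is nonincreasing in each coordinate. It is quasiconvex, because
$$L(p,<,r)=h\big(L(f,<,r)\big)+\mathbb R^m_+$$
is convex for every $r$.

Apply Theorem 4 in $\mathbb R^m$ to $p$ and the set $-\mathbb R^m_+$. The infimum of $p_b$ over this set is $p(b)$. So for $b$ outside a thin set, there are half-spaces
$$H_j=\{u\mid\langle\lambda^j,u\rangle\le\alpha_j\}\supset-\mathbb R^m_+\qquad(j=1,2)$$
such that $p_b\ge p(b)$ on $H_1\cap H_2$. The inclusions force $\lambda^j\in\mathbb R^m_+$ and $\alpha_j\ge0$.

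If $x$ satisfies both surrogate constraints, then $h(x)-b\in H_1\cap H_2$. Therefore
$$f(x)\ge p(h(x))\ge p(b).$$
This proves one inequality. The other holds because $h(x)\le b$ implies both surrogate constraints. ∎

## 6. Conclusion

For robust constraints that are convex in the decision variable, the closed cone condition of Suzuki, Kuroiwa and Lee governs surrogate duality for all quasiconvex objectives. Without upper semicontinuity, strong duality holds with two surrogate constraints for all translates outside a set of $\sigma$-finite $(n-1)$-dimensional measure. The second constraint is needed for every nontrivial robust linear system, and for $n\ge3$ the exceptional set can have dimension $n-1$. For zero duality gap at almost every translate, one constraint suffices, under a weaker qualification that is also necessary.

## References

[1] Beck, A., Ben-Tal, A. (2009). Duality in robust optimization: Primal worst equals dual best. Operations Research Letters, 37, 1–6.

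[2] Borwein, J. M. (1981). Direct theorems in semi-infinite convex programming. Mathematical Programming, 21, 301–318.

[3] Crouzeix, J.-P. (1981). Continuity and differentiability properties of quasiconvex functions on $\mathbb R^n$. In S. Schaible, W. T. Ziemba (Eds.), Generalized Concavity in Optimization and Economics, Academic Press, 109–130.

[4] Dinh, N., Goberna, M. A., López, M. A., Volle, M. (2018). Characterizations of robust and stable duality for linearly perturbed uncertain optimization problems. arXiv:1803.04673.

[5] Ewald, G., Larman, D. G., Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika, 17, 1–20.

[6] Glover, F. (1975). Surrogate constraint duality in mathematical programming. Operations Research, 23, 434–451.

[7] Greenberg, H. J., Pierskalla, W. P. (1970). Surrogate mathematical programming. Operations Research, 18, 924–939.

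[8] Jeyakumar, V., Li, G. Y. (2010). Strong duality in robust convex programming: complete characterizations. SIAM Journal on Optimization, 20, 3384–3407.

[9] Luenberger, D. G. (1968). Quasi-convex programming. SIAM Journal on Applied Mathematics, 16, 1090–1095.

[10] Martínez-Legaz, J. E. (1983). Exact quasiconvex conjugation. Zeitschrift für Operations Research, 27, 257–266.

[11] Müller, B., Muñoz, G., Gasse, M., Gleixner, A., Lodi, A., Serrano, F. (2019). On generalized surrogate duality in mixed-integer nonlinear programming. arXiv:1912.00356.

[12] Penot, J. P., Volle, M. (2004). Surrogate programming and multipliers in quasi-convex programming. SIAM Journal on Control and Optimization, 42, 1994–2003.

[13] Suzuki, S., Kuroiwa, D. (2012). Necessary and sufficient constraint qualification for surrogate duality. Journal of Optimization Theory and Applications, 152, 366–377.

[14] Suzuki, S., Kuroiwa, D., Lee, G. M. (2013). Surrogate duality for robust optimization. European Journal of Operational Research, 231, 257–262.

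[15] Wingren, P. (1995). Concerning a real-valued continuous function on the interval $[0,1]$ with graph of Hausdorff dimension 2. L'Enseignement Mathématique, 41, 103–110.
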